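# Consensus in Exactly Solvable Expanders and the Limits of Eigenvalue Recursions: Convergence Speed, Delay Robustness, and Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hierarchical graphs and Sierpiński graphs have exactly computable Laplacian spectra, but their consensus performance deteriorates as the number $N$ of vertices grows. We show that exact solvability does not force this. We construct expanders of maximum degree 4 whose characteristic polynomial is an explicit product of Chebyshev-type polynomials. They have the same order and delay margin as the Sierpiński graphs of degree 4, and fewer edges. Their algebraic connectivity stays above a positive constant, their first-order and second-order coherence converge, and they have only $O(\log^2N)$ distinct eigenvalues.

We then prove that eigenvalue recursions of the usual kind cannot achieve this. Suppose that successive spectra are related by one monic integer polynomial, which reproduces the zero eigenvalue along a branch that is neither constant nor the identity. If the largest eigenvalue is bounded, then the algebraic connectivity is $O(N^{-c})$ for some $c>0$. Examples show that $c$ can be arbitrarily small in every degree $k\ge3$.

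**Index Terms—** Distributed average consensus, expander, Sierpiński graph, Laplacian spectrum, spectral decimation, delay robustness, network coherence.

## I. Introduction

The performance of a linear consensus algorithm depends on the whole Laplacian spectrum of its graph. Sparse graphs whose spectrum is known at every size therefore serve as benchmarks.

Qi, Zhang, Yi, and Li [1] analyzed two such families, the hierarchical graphs $\mathcal H(n,k)$ and the Sierpiński graphs $\mathcal S(n,k)$. Both have $k^n$ vertices and $(k^{n+1}-k)/2$ edges. The first converges faster and resists noise better, and the second tolerates longer delays. In both, the convergence speed tends to zero and the coherence diverges. Bounded-degree expanders avoid these defects, but for the known ones the eigenvalues are estimated rather than determined.

In this paper we ask how good an exactly solvable network can be, and obtain three results.

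1. There are exactly solvable expanders with the order and delay margin of $\mathcal S(n,4)$ (Section IV). To our knowledge, they are the first bounded-degree expanders whose entire spectrum, with multiplicities, is given explicitly.
2. If the largest eigenvalue is bounded and the spectra obey a *rescaling rule*, then the convergence speed decays at least as a power of $N$ (Theorem V.3). Rescaling rules are integer polynomial recursions of any degree, specified in Definition V.1. They include both recursions of [1].
3. The exponent in this bound has no positive lower limit, even for $k$-regular graphs with the delay margin of $\mathcal S(n,k)$ (Theorem V.4).

## II. Consensus Problems in a Graph

### A. Performance measures

Let $\mathcal G$ be a connected simple graph with Laplacian $L$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The system $\dot x=-Lx$ converges at rate $\lambda_2$. With a uniform delay, it converges exactly when the delay is less than $\pi/(2\lambda_N)$ [2]. Under white noise, the first-order and second-order coherence are [3]
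$$H_1=\frac1{2N}\sum_{i\ge2}\frac1{\lambda_i},\qquad H_2=\frac1{2N}\sum_{i\ge2}\frac1{\lambda_i^2}.$$

The eigenvalues sum to twice the number of edges. Hence bounded average degree implies $\lambda_2=O(1)$ and, by convexity, $H_1,H_2=\Omega(1)$. A bounded-degree family with $\inf\lambda_2>0$ is a family of *expanders*.

### B. Related work

Exact coherence results are known for tori [3] and fractal trees [4]. Later work found scale-free networks with bounded $H_1$ [5] and sublinear $H_2$ [6], but their hubs make $\lambda_N$ unbounded. The fastest bounded-degree networks with explicit spectra that we know of are de Bruijn graphs and their relatives [7], [8], for which $\lambda_2=\Theta(1/\log^2N)$. For the expanders of [9]–[12], no comparable formula for the spectrum is known to us.

Our construction combines two earlier ideas.

- Margulis [9] and Gabber and Galil [10] built expanders from affine maps and analyzed them by Fourier transform. Shalom [13] treated polynomial rings by following leading coefficients.
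- For lamplighter operators, averaging over translations breaks the Fourier-side graph into percolation clusters [14].

What is new is a choice of maps for which every nontrivial cluster is built from one or two complete binary trees.

Spectral decimation by rational maps is studied in [15]. Kollár and Sarnak [16] applied Fekete's capacity theorem to graph spectra, and we use the same tool. The examples of Theorem V.4 adapt the spaces of Laakso [17], whose spectra were computed in [18].

## III. Network Construction and Properties

### A. Clique insertion

Let $V$ have $m$ elements, and let $\pi$ be an involution of $V\times\{1,\dots,k\}$ with $f$ fixed points. Assume that $\pi$ changes the first coordinate of every point that it moves. Form a simple graph on $V\times\{1,\dots,k\}$ by making each $\{v\}\times\{1,\dots,k\}$ a clique and joining $p$ to $\pi(p)$ whenever these differ.

Let $A_{uv}$ count the points of clique $u$ that $\pi$ sends into clique $v$. The matrix $A$ is symmetric with row sums $k$. This operation takes $\mathcal S(n,k)$ to $\mathcal S(n+1,k)$, and its effect on the spectrum is known (compare [1], [16]).

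**Lemma III.1.** *With $x=z^2-(k+2)z+k$, the Laplacian of this graph satisfies*
$$\det(zI-L)=(z-k)^{\frac{km+f}2-m}(z-k-2)^{\frac{km-f}2-m}\det(xI-A).$$

*Proof.* Let $\Pi$ be the matrix of $\pi$, and let the columns of $X$ be the indicators of the cliques. Then $X^TX=kI$ and $X^T\Pi X=A$. With $s=z-k-1$, we have $zI-L=sI+\Pi+XX^T$. Since $(sI+\Pi)^{-1}=(sI-\Pi)/(s^2-1)$,
$$\det(zI-L)=(s+1)^{\frac{km+f}2}(s-1)^{\frac{km-f}2}\det\Big(I+\frac{ksI-A}{s^2-1}\Big).$$
Finally, $s^2+ks-1=x$. ∎

### B. Trace graphs

Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$. The trace $\operatorname{Tr}a=a+a^2$ is additive. It equals 0 on $\{0,1\}$ and 1 on $\{\omega,\omega^2\}$. For words $v\in\mathbb F_4^n$, with the convention $v_0=0$, define
$$\rho v=\omega v,\qquad \tau v=v+(1,0,\dots,0),\qquad(\sigma v)_i=v_i+\operatorname{Tr}v_{i-1}.$$
The maps $\sigma$ and $\tau$ preserve the trace of every letter, so they are commuting involutions.

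**Definition III.2.** For $n\ge1$, the *trace graph* $\mathcal T(n)$ has vertex set $\mathbb F_4^n\times\{1,2,3,4\}$. The four vertices with the same word form a clique. The remaining edges join

- $(v,1)$ to $(\rho v,2)$, if $v\ne0$;
- $(v,3)$ to $(\sigma v,3)$, if $\sigma v\ne v$;
- $(v,4)$ to $(\sigma\tau v,4)$.

The map $\sigma$ fixes the $2^{n+1}$ words whose first $n-1$ letters have trace 0. The map $\sigma\tau$ fixes no word. Thus $\mathcal T(n)$ is a clique insertion with $k=4$ and $f=2^{n+1}+2$. Identifying permutations with their matrices,
$$A=\rho+\rho^{-1}+\sigma+\sigma\tau. \tag{1}$$

The graph has $N=4^{n+1}$ vertices, maximum degree 4, and $2N-2^n-1$ edges. The graphs $\mathcal H(n+1,4)$ and $\mathcal S(n+1,4)$ have the same order and $2N-2$ edges.

## IV. Consensus Algorithms in Trace Graphs

### A. Spectra of Laplacian matrix

Define polynomials in $x$ by
$$u_0=0,\qquad u_1=1,\qquad u_{h+1}=(x^2-x-6)u_h-8u_{h-1}.$$
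If $x^2-x-6=4\sqrt2\cos\theta$, then $u_h=8^{(h-1)/2}\sin(h\theta)/\sin\theta$. Put
$$B_h=(x+1)u_h+8u_{h-1},$$
$$C_h^+=u_{h+1}+(6-2x)u_h,\qquad C_h^-=u_{h+1}+(2+2x)u_h.$$
With $m_h^\pm=4^{n-1-h}\pm2^{n-1-h}$, let
$$\Psi_n=C_n^+\prod_{h=1}^{n}B_h^{\,4^{n-h}}\prod_{h=1}^{n-1}(C_h^+)^{m_h^+}(C_h^-)^{m_h^-}.$$

**Theorem IV.1.** *The Laplacian characteristic polynomial of $\mathcal T(n)$ is*
$$z\,(z-4)^{4^n+2^n+1}(z-6)^{4^n-2^n}\,\Psi_n(z^2-6z+4).$$

*Proof.* By Lemma III.1, it suffices to show that the matrix (1) has characteristic polynomial $(x-4)\Psi_n(x)$.

*Step 1: Fourier transform.* The functions $\chi_\xi(v)=(-1)^{\sum_i\operatorname{Tr}(\xi_iv_i)}$, for $\xi\in\mathbb F_4^n$, form an orthogonal basis. Define an involution by
$$(\sigma^*\xi)_i=\xi_i+\operatorname{Tr}\xi_{i+1},\qquad \xi_{n+1}=0.$$
The identity $\operatorname{Tr}(a\operatorname{Tr}b)=\operatorname{Tr}a\operatorname{Tr}b$ gives $\chi_\xi\circ\sigma=\chi_{\sigma^*\xi}$. Also, $\chi_\xi\circ\rho=\chi_{\omega\xi}$ and $\chi_\xi\circ\tau=(-1)^{\operatorname{Tr}\xi_1}\chi_\xi$. Therefore
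$$A\chi_\xi=\chi_{\omega\xi}+\chi_{\omega^2\xi}+\begin{cases}2\chi_{\sigma^*\xi},&\xi_1\in\{0,1\},\\0,&\text{otherwise.}\end{cases}$$

The word $\xi=0$ gives the eigenvalue 4. On the other words, $A$ is the matrix of a weighted graph. This graph consists of triangles $\{\xi,\omega\xi,\omega^2\xi\}$, together with *links* of weight 2 from $\xi$ to $\sigma^*\xi$ whenever $\xi_1\in\{0,1\}$.

*Step 2: The components.* The *height* of $\xi\ne0$ is the position $h$ of its first nonzero letter. There are $4^{n-h}$ triangles of height $h$. Each has one *apex*, with $\xi_h=1$, and two *feet*, with $\operatorname{Tr}\xi_h=1$. The formula for $\sigma^*$ gives four cases.

- A foot of height 1 has no link.
- A foot of height $h\ge2$ is linked to an apex of height $h-1$.
- An apex with $\operatorname{Tr}\xi_{h+1}=1$ is linked to a foot of height $h+1$.
- An apex with $\operatorname{Tr}\xi_{h+1}=0$, called a *summit*, is linked to a summit of the same height, possibly itself.

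Hence a complete binary tree of triangles with $h$ levels hangs from each summit of height $h$, and these trees partition the nonzero words.

A summit fixed by $\sigma^*$ has diagonal entry $+2$. Two distinct linked summits carry isomorphic trees. Taking sums and differences splits their component into two single trees, with diagonal entries $+2$ and $-2$ at the summit.

For $h<n$, there are $2\cdot4^{n-1-h}$ summits. The fixed ones are those whose letters all lie in $\{0,1\}$, and there are $2^{n-h}$ of them. We thus obtain $m_h^\pm$ trees with entry $\pm2$. For $h=n$ there is one summit, and it is fixed.

*Step 3: A single tree.* In a tree with $h$ levels, let $f_i$ and $a_i$ be the normalized indicators of the feet and of the apexes of height $i$. The span of $f_1,a_1,\dots,f_h,a_h$ is invariant. In this basis the matrix is tridiagonal, with
$$\text{diagonal }(1,0,1,0,\dots,1,\pm2),\qquad\text{off-diagonal }(\sqrt2,2,\sqrt2,\dots,2,\sqrt2).$$

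Each triangle of height $i$ gives a further invariant subspace. Take the level indicators on one foot and everything below it, and subtract the corresponding indicators for the other foot. After normalization, the matrix on this subspace is the leading $(2i-1)\times(2i-1)$ part of the one above, with its last diagonal entry changed to $-1$.

These vectors form the Haar basis on the feet of each level, and likewise on the apexes. The subspaces are therefore orthogonal and span all functions on the tree.

Let $D_j$ be the characteristic polynomial of the $j\times j$ tridiagonal matrix with the unmodified diagonal $(1,0,1,0,\dots)$ and the same off-diagonal. Then $D_{-1}=0$, $D_0=1$, and
$$D_{2i-1}=(x-1)D_{2i-2}-4D_{2i-3},\qquad D_{2i}=xD_{2i-1}-2D_{2i-2}.$$
Induction gives $D_{2i-1}=(x-1)u_i$ and $D_{2i}=u_{i+1}+4u_i$.

Each tree therefore contributes $D_{2h}\mp2D_{2h-1}=C_h^\pm$. Each triangle of height $i$ contributes $D_{2i-1}+2D_{2i-2}=B_i$. With the counts from Step 2, the product is $\Psi_n$. ∎

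Theorem IV.1 shows that $\mathcal T(n)$ has at most $6n^2+4n+3$ distinct eigenvalues. Applying the update $I-L/\lambda$ once for each distinct nonzero eigenvalue thus gives exact consensus in $O(\log^2N)$ rounds.

### B. Convergence speed and delay robustness

Let $x_*=\frac12\big(1+\sqrt{25+16\sqrt2}\big)=3.9506\ldots$ be the positive root of $x^2-x-6=4\sqrt2$.

**Theorem IV.2.** *For all $n\ge1$, the graph $\mathcal T(n)$ is connected, $\lambda_N=6$, and*
$$\lambda_2>\lambda_*:=3-\sqrt{5+x_*}=0.0082\ldots$$
*Moreover, $\lambda_2\to\lambda_*$ as $n\to\infty$.*

*Proof.* Apart from one zero, the eigenvalues are $4$, $6$, and the numbers $3\pm\sqrt{5+x}$ with $\Psi_n(x)=0$. These roots $x$ are eigenvalues of $A$, so they lie in $[-4,4]$. Hence $\lambda_N=6$.

For $x\in[x_*,4]$ we have $x^2-x-6\ge2\sqrt8$. By induction, $u_{h+1}\ge\sqrt8\,u_h>0$ for $h\ge1$. It follows that $B_h>0$, $C_h^->0$, and $C_h^+\ge(\sqrt8-2)u_h>0$. All roots of $\Psi_n$ are therefore below $x_*$, which proves connectivity and the lower bound.

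For $n\ge2$, the polynomial $D_{2n-1}=(x-1)u_n$ vanishes at the positive solution of $x^2-x-6=4\sqrt2\cos(\pi/n)$. By Cauchy interlacing, $C_n^+$ has a root at least that large. These solutions tend to $x_*$. ∎

Thus the trace graphs are expanders with exactly the delay margin of $\mathcal S(n+1,4)$.

The construction extends to every maximum degree $k\ge5$. Take $V=\mathbb F_4^n\times\mathbb Z_{k-3}$, and add one label for each nonzero $j\in\mathbb Z_{k-3}$, with $\pi(v,i,j)=(v,i+j,-j)$. Each eigenvalue $x$ of (1) is then replaced by $x+k-4$ once and by $x-1$ with multiplicity $k-4$. Lemma III.1 gives the full spectrum, with $\lambda_N=k+2$ and $\lambda_2\ge(4-x_*)/(k+2)$.

### C. First-order and second-order coherence

**Theorem IV.3.** *Let $T_1=(\Psi_n'/\Psi_n)(4)$ and $T_2=-(\Psi_n'/\Psi_n)'(4)$. For $\mathcal T(n)$,*
$$2NH_1=\frac{4^n+2^n+1}{4}+\frac{4^n-2^n}{6}+6T_1,$$
$$2NH_2=\frac{4^n+2^n+1}{16}+\frac{4^n-2^n}{36}+36T_2-2T_1.$$
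*Both $H_1$ and $H_2$ converge to finite limits.*

*Proof.* We have $T_p=\sum(4-x)^{-p}$, summed over the roots of $\Psi_n$. The two Laplacian eigenvalues arising from $x$ have sum 6 and product $4-x$. Their reciprocals sum to $6/(4-x)$, and their squared reciprocals sum to $36/(4-x)^2-2/(4-x)$. This proves the formulas.

A factor of $\Psi_n$ with index $h$ has at most $2h$ roots, all below $x_*$. Its exponent divided by $4^n$ is at most $4^{-h}$, and it converges as $n\to\infty$. Dominated convergence completes the proof. ∎

At $x=4$, the recurrence gives $u_h=(4^h-2^h)/2$ and $u_h'=\frac74\big((h-3)4^h+(h+3)2^h\big)$. The terms of $T_1$ are therefore
$$\frac{B_h'}{B_h}=\frac{(49h-159)2^h+63h+159}{14\cdot2^h-18},\qquad\frac{(C_h^+)'}{C_h^+}=\frac{7h-9+9\cdot2^{-h}}2,$$
$$\frac{(C_h^-)'}{C_h^-}=\frac{(49h-131)2^h+42h+131}{14\cdot2^h-12}.$$
Numerical summation gives $\lim H_1\approx0.392$.

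## V. Consensus Algorithms in Graphs with an Eigenvalue Recursion

### A. Spectra generated by a rule

Throughout this section, $\mathcal G_1,\mathcal G_2,\dots$ are connected simple graphs with orders $N_n\to\infty$.

**Definition V.1.** A *rule* is a polynomial $F\in\mathbb Z[z,\lambda]$ that is monic in $z$. The roots of $F(\cdot,\lambda)$ are the *children* of $\lambda$.

The family *obeys* $F$ if there is a finite set $E\subset\mathbb C$ such that, for every $n$, the eigenvalues of $\mathcal G_{n+1}$ and the children of the eigenvalues of $\mathcal G_n$ agree as multisets outside $E$.

The rule is *rescaling* if one of its irreducible factors over $\mathbb Q$, other than $z$ and $z-\lambda$, vanishes at $(0,0)$.

By [1], the hierarchical and Sierpiński graphs obey the rescaling rules $z^2-(k+\lambda)z+\lambda$ and $z^2-(k+2)z+\lambda$, respectively. Rules that are linear in $\lambda$ describe spectral decimation. Higher degrees in $\lambda$ also allow for steps such as graph squaring, which amplifies the gap in the zig-zag construction [12].

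**Lemma V.2.**

*(a) In any graph, if $p$ is monic of degree $r$, then at most $\max_i|p(\lambda_i)|^2$ vertices lie at distance $r$ from a given vertex.*

*(b) If a bounded-degree family obeys a rule, then $N_{n+1}=O(N_n)$.*

*Proof.* The $(u,v)$ entry of $p(L)$ vanishes when $u$ and $v$ are at distance greater than $r$. At distance $r$ it is, up to sign, the number of shortest paths. Bounding the norm of a column by $\|p(L)\|$ proves (a).

For (b), take $p=\prod_{e\in E}(z-e)$ and $r=|E|$, and let $\Delta\ge2$ bound the degrees. On $\mathcal G_{n+1}$, the matrix $p(L)$ has rank at most $(\deg_zF)N_n$. For large $n$, every vertex has a vertex at distance exactly $r$, so no column is zero. We can greedily choose at least $N_{n+1}/\Delta^{2r+1}$ vertices at mutual distances greater than $2r$. Their columns have disjoint supports, so the rank is at least their number. ∎

### B. Convergence speed and delay robustness

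We use three classical facts.

- **Alon–Milman [19].** A connected graph of maximum degree $\Delta$ has diameter at most $2\lceil\sqrt{2\Delta/\lambda_2}\,\log_2N\rceil$.
- **Fekete [20].** A compact subset of $\mathbb R$ containing infinitely many complete sets of conjugate algebraic integers has logarithmic capacity at least 1.
- **Bernstein–Walsh [21, Ch. 5].** Let $K\subset\mathbb R$ be compact, with positive capacity and equilibrium measure $\nu$. The function
$$g(x)=\int\log|x-t|\,d\nu(t)-\log\operatorname{cap}K \tag{2}$$
is subharmonic on $\mathbb C$, and positive and harmonic off $K$. For $x\notin K$, it is the supremum of $\log|p(x)|/\deg p$ over nonconstant polynomials with $|p|\le1$ on $K$.

**Theorem V.3.** *If a family obeys a rescaling rule and its largest Laplacian eigenvalues are bounded, then $\lambda_2(\mathcal G_n)=O(N_n^{-c})$ for some $c>0$.*

*Proof.* The degrees are bounded, since each is at most $\lambda_N$. Let $S$ be the set of all eigenvalues of all the graphs. It is a bounded set of algebraic integers, closed under Galois conjugation. It is infinite by Lemma V.2(a), because the diameters are unbounded. By Lemma V.2(b), $N_n$ grows at most exponentially.

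Now replace $F$ by the irreducible factor in Definition V.1. This is again a rule, by Gauss's lemma. Every child of an eigenvalue of $\mathcal G_n$ is an eigenvalue of $\mathcal G_{n+1}$ or lies in $E$.

No polynomial $F(z_0,\cdot)$ vanishes identically. Otherwise irreducibility would make $F$ independent of $\lambda$, and $F(0,0)=0$ would force $F=z$. Write
$$F=z^d+\sum_{j=1}^df_j(\lambda)z^{d-j},\qquad\gamma=\max_j\frac{\deg f_j}{j}>0.$$

As $\lambda\to+\infty$, the children $z_1,\dots,z_d$ satisfy $z_i/\lambda^\gamma\to\alpha_i$. The $\alpha_i$ are the roots of a monic integer polynomial and are not all zero. The power sums $s_m=\sum_i\alpha_i^m$ are therefore integers. By the Vandermonde determinant, they cannot vanish for $d$ consecutive positive values of $m$.

**Case 1: $\gamma>1$.** We show that balls grow only polynomially. Choose $T\ge1$ with $|x|\le T$ on $S\cup E$, and put $r=|E|$. Let $W(m)$ be the infimum of $\sup_{S\cup E}|p|$ over monic polynomials of degree $m$. Then $W(m+1)\le TW(m)$.

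Suppose that $s_m\ne0$ and that $p$ is monic of degree $m$. The symmetric sum $\sum_ip(z_i(\lambda))$ is a polynomial in $\lambda$, of degree $\gamma m$ and with leading coefficient $s_m$. On $S$ it is bounded by $d\sup_{S\cup E}|p|$. Divide it by $s_m$ and multiply by $\prod_{e\in E}(\lambda-e)$. Since $|s_m|\ge1$, we obtain
$$W(\gamma m+r)\le d(2T)^rW(m).$$

For large $M$, choose $m$ with $s_m\neq0$ and $(M-r)/\gamma-d<m\le(M-r)/\gamma$. Then $W(M)\le CW(m)$ with $m\le M/\gamma$, where $C$ does not depend on $M$. Iterating gives $W(M)=O(M^a)$ for some $a\ge0$.

By Lemma V.2(a), $N_n=O\big((\operatorname{diam}\mathcal G_n)^{2a+1}\big)$. The Alon–Milman bound now gives the theorem.

**Case 2: $\gamma\le1$.**

*Step 1: A comparison inequality.* Let $K\subset[0,\infty)$ be the set of accumulation points of $S$. It differs from $\overline S$ by a countable set, so it has positive capacity by Fekete's theorem.

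Children of points of $K$ lie in $K$. Indeed, let distinct points of $S$ converge to $\lambda$, and let $z$ be a child of $\lambda$. These points have children converging to $z$. Only finitely many of those children equal $z$, so all but finitely many lie in $S\setminus\{z\}$.

With $g$ as in (2), we claim that
$$g(z)\le\gamma g(\lambda)\quad\text{whenever }F(z,\lambda)=0\text{ and }\lambda\notin K. \tag{3}$$

Let $p$ have degree $m$, with $|p|\le1$ on $K$. The $j$th elementary symmetric function of $p(z_1),\dots,p(z_d)$ is a polynomial in $\lambda$ of degree at most $j\gamma m$, bounded by $2^d$ on $K$. Its modulus at $\lambda$ is thus at most $2^de^{j\gamma mg(\lambda)}$.

Every root of a polynomial $y^d+\sum_j c_jy^{d-j}$ has modulus at most $2\max_j|c_j|^{1/j}$. Hence
$$|p(z)|\le2^{d+1}e^{\gamma mg(\lambda)}.$$
Applying this to powers of $p$ removes the constant and proves (3) for $z\notin K$. If $z\in K$, then $g(z)\le g(z+i\delta)$ by (2), and $z+i\delta$ is a child of a point tending to $\lambda$ as $\delta\to0$. This proves (3) in general.

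*Step 2: The branch at the origin.* Let $z=\varphi(\lambda)$ be a Puiseux branch of $F=0$ through $(0,0)$. Since $F\ne z$, we have $\varphi(\lambda)\sim b\lambda^\ell$ with $b\ne0$ and $\ell>0$ rational.

Suppose that $0\in K$. Then there are arbitrarily small positive eigenvalues $\lambda$. For these, all determinations of $\varphi(\lambda)$ are small and nonzero. They avoid $E$, so they are positive eigenvalues. It follows that $\ell$ is an integer and $b>0$.

If moreover $\ell\ge2$ or $b<1$, there is $s<1$ with the following property. Each sufficiently small eigenvalue $\lambda>0$ of $\mathcal G_n$ produces an eigenvalue of $\mathcal G_{n+1}$ in $(0,s\lambda]$. Then $\lambda_2(\mathcal G_n)=O(s^n)$, and the theorem follows because $N_n$ grows at most exponentially.

It remains to exclude two possibilities:

(i) $0\notin K$;

(ii) $0\in K$ and $\varphi(\lambda)\sim b\lambda$ with $b\ge1$.

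In both,
$$\liminf_{\lambda\uparrow0}\frac{g(\varphi(\lambda))}{g(\lambda)}\ge1.$$
In (i), this holds because $g$ is continuous and positive at 0. In (ii), Harnack's inequality on the disc of radius $b|\lambda|$ about $b\lambda$ gives $g(\varphi(\lambda))\sim g(b\lambda)$, and (2) gives $g(b\lambda)\ge g(\lambda)$. By (3), either possibility forces $\gamma=1$.

*Step 3: Rigidity when $\gamma=1$.* Put $w=g(\lambda)-g(z)$ on the curve $F=0$. Along a branch at infinity with $\alpha_i\ne0$, we have $w\to-\log|\alpha_i|$. Thus (3) gives $|\alpha_i|\le1$. The product of the nonzero $\alpha_i$ is a nonzero integer, so each of them has modulus 1.

Let $Z$ be the compact Riemann surface of the complex irreducible component containing $\varphi$. The complex factors of $F$ are Galois conjugate and hence contain the same monomials. Therefore $Z$ has a point at infinity with $\alpha_i\ne0$. Near this point $w$ is nonnegative and harmonic, with a removable singularity of value 0. So $w$ vanishes near that point.

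The component has infinitely many real points, since it has one above each $\lambda\in K$. It is therefore defined over $\mathbb R$. Remove from $Z$ the points at infinity and the points where $z$ and $\lambda$ are both real. As for any irreducible real curve, the remainder $Z^\circ$ is connected or has two components exchanged by conjugation.

On $Z^\circ$ we have $\lambda\notin K$, so $w$ is nonnegative and superharmonic there. It is also invariant under conjugation. By the minimum principle, $w=0$ on $Z^\circ$. In particular, $g(\varphi(\lambda))=g(\lambda)$ for small nonreal $\lambda$.

Let $\kappa=\min K$. On the half-plane $\operatorname{Re}x<\kappa$, define
$$G(x)=\int\log(t-x)\,d\nu(t)-\log\operatorname{cap}K.$$
Its real part is $g$. It is injective, because $\operatorname{Re}G'<0$ on this convex domain.

In both (i) and (ii), $\varphi(\lambda)$ lies in this half-plane for small $\lambda$ in a narrow sector around the negative axis. There $G(\varphi(\lambda))-G(\lambda)$ has zero real part, so it is an imaginary constant. As $\lambda\uparrow0$, the value $G(\lambda)$ is real, while
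$$|\operatorname{Im}G(\varphi(\lambda))|\le|\arg(\kappa-\varphi(\lambda))|\to0.$$
The constant is therefore zero, and $\varphi(\lambda)=\lambda$. Irreducibility gives $F=z-\lambda$, which is excluded. ∎

Theorem V.3 shows that the power-law slowdown of the Sierpiński graphs is shared by every family with a rescaling rule and a delay margin bounded away from zero.

### C. Attainable speed and coherence

**Theorem V.4.** *For every $k\ge3$ and $\varepsilon>0$, there is a family of $k$-regular graphs that obeys a rescaling rule linear in $\lambda$ and satisfies*
$$\lambda_N=k+2,\qquad\lambda_2=\Omega(N^{-\varepsilon}),\qquad H_1,H_2=O(1).$$

*Proof.* Put $q=k-1$ and fix an integer $a\ge1$. Let $\mathcal G$ be connected and $k$-regular, with $N$ vertices and $M$ arbitrarily oriented edges. Subdivide each edge into a path with positions $0,1,\dots,2a+1$. Take one copy of every vertex for each word in $\mathbb Z_q^a$. Along each path, join

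- positions $2i$ and $2i+1$ when their words are equal;
- positions $2i-1$ and $2i$ when their words agree outside coordinate $i$.

The result is simple, connected, and $k$-regular. Apply clique insertion to it, with $\pi$ exchanging the two ends of each edge. Call the outcome $\Phi(\mathcal G)$. It has $\beta N$ vertices, where $\beta=kq^a(1+ka)$. By Lemma III.1, its largest eigenvalue is $k+2$.

To find the adjacency spectrum before clique insertion, take the Fourier transform in the word. A character that is nontrivial in coordinate $i$ gives weight zero between positions $2i-1$ and $2i$. It cuts every path, leaving components of bounded size with weights in $\{1,q\}$. Their eigenvalues lie in a finite set independent of $\mathcal G$.

The trivial character gives paths with weights $1,q,1,\dots,q,1$. Let $J$ be the weighted adjacency matrix of the $2a$ interior vertices of such a path. Put $D=\det(xI-J)$, and let $D^*$ be the same determinant with an end vertex deleted. Taking a Schur complement gives the characteristic polynomial
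$$D^{M-N}\prod_{i=1}^N\big(xD-kD^*-q^a(k-\lambda_i)\big).$$

Now substitute $x=z^2-(k+2)z+k$ and put $R(z)=k-(xD-kD^*)/q^a$. By Lemma III.1, the spectrum of $\Phi(\mathcal G)$ consists of all roots of $R(z)=\lambda_i$, together with numbers from a fixed finite set. The corresponding rule is $q^a(\lambda-R(z))$.

Let $e$ be the sum of the indicators of the two end vertices of $J$. Then
$$R=-\frac D{q^a}\Big(x-\frac k2\,e^T(xI-J)^{-1}e\Big).$$
Since $(kI-J)^{-1}e$ is the all-ones vector, the bracket vanishes at $x=k$ and has $x$-derivative $1+ka$ there. Also, $q^a/D(k)$ is the effective conductance of the whole path, namely $1/(a+1+a/q)$. Hence $R(0)=0$, the rule is rescaling, and
$$\eta:=R'(0)=(k+2)(1+ka)(a+1+a/q).$$

The children of a positive eigenvalue $\lambda$ are positive. By Vieta's formulas, their reciprocals sum to $\eta/\lambda$. All other nonzero eigenvalues of $\Phi(\mathcal G)$ are at least some $\delta=\delta(k,a)>0$. Therefore
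$$\lambda_2(\Phi(\mathcal G))\ge\min\Big\{\frac{\lambda_2(\mathcal G)}\eta,\delta\Big\},\qquad H_2(\Phi(\mathcal G))\le\frac{\eta^2}{\beta}H_2(\mathcal G)+\frac1{2\delta^2}.$$

The number $\eta$ is quadratic in $a$, whereas $\beta$ is exponential. Choose $a$ so that $\eta\le\beta^\varepsilon$ and $\eta^2<\beta$. The graphs $\Phi^n(K_{k+1})$, $n\ge1$, then have $\lambda_2=\Omega(N^{-\varepsilon})$ and bounded $H_2$. Finally, $H_1\le\lambda_NH_2$. ∎

### D. Analysis

The table compares the families for $k=4$. The first two rows are from [1].

| Family | $\lambda_2$ | $\lambda_N$ | $H_1$ | $H_2$ |
|---|---|---|---|---|
| Hierarchical | $\Theta(N^{-1})$ | $\Theta(\log N)$ | $\Theta(\log N)$ | $\Theta(N)$ |
| Sierpiński | $\Theta(N^{-1.29\ldots})$ | $6$ | $\Theta(N^{0.29\ldots})$ | $\Theta(N^{1.58\ldots})$ |
| Theorem V.4 | $\Omega(N^{-\varepsilon})$ | $6$ | $\Theta(1)$ | $\Theta(1)$ |
| Trace graphs | $\Theta(1)$ | $6$ | $\Theta(1)$ | $\Theta(1)$ |

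Every entry in the last row has the best order possible for a sparse graph. By Theorem V.3, the trace graphs obey no rescaling rule. Their eigenvalues persist unchanged from one level to the next, and new ones come from taller trees in the Fourier transform.

## VI. Conclusion

The conflict between speed and delay robustness in hierarchical and Sierpiński graphs is not a consequence of exact solvability. Trace graphs have an explicit spectrum and are optimal in order for all four consensus measures. For families with a rescaling rule the conflict is real: a bounded largest eigenvalue forces the convergence speed to decay at least as a power of $N$, although the exponent can be arbitrarily small.

Theorem V.3 does not cover rules that fail to be rescaling. We do not know whether a family of expanders can obey such a rule.
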